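# Kernel Ridge Regression over Hölder Classes: Product Kernels and Nearly Uniform Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the pointwise and uniform rates of kernel ridge regression can depend on the bounds of the design density. Hou and Li showed that, for a diagonal wavelet kernel and for the Gaussian kernel, these bounds affect only constants in the risk estimates. We show that this fails for a class of product kernels containing $\exp(-\|x-y\|_1)$, products of half-integer Matérn kernels, and the tensor power of their one-dimensional wavelet kernel. Under uniform design, sufficiently smooth kernels in this class are minimax over the Hölder–Zygmund ball of smoothness $s$, up to logarithms. For every $d\ge2$ and every small $\eta>0$, we construct one density with $|p-1|\le\eta$ under which the squared uniform risk is at least
$$n^{-2s/(2s+d)+c\,\eta^{2/(2d-3)}}$$
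for every deterministic regularization. An upper bound of the same form holds for all such densities, so the power $2/(2d-3)$ is sharp.

## 1 Introduction

### 1.1 Motivation

In nonparametric regression, a design density bounded above and below is usually treated as equivalent to the uniform density. This is correct for minimax rates [11] and for the standard $L^2$ theory of kernel ridge regression (KRR).

Hou and Li [4] recently obtained the same conclusion for local losses and two kernels. The first is diagonal in a compactly supported wavelet basis. The second is the Gaussian kernel, a product of one-dimensional kernels. Both attain the optimal power of $n$ over Hölder–Zygmund balls for every measurable density with two-sided bounds.

It is natural to hope that these theorems extend to other diagonal wavelet kernels and other product kernels, at least when the kernel performs well under uniform design. This paper shows that both extensions are false and determines the order of the loss in the exponent.

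### 1.2 Contributions

Let $d\ge2$ and $\kappa=2/(2d-3)$. Write $N$ for the effective dimension of the fit, up to logarithms. For the product kernels of Section 3 and small $\eta$, we prove the following.

- If $|p-1|\le\eta$, the $L^\infty$ norm of the population smoother is at most $C(\log N)^dN^{C\eta^\kappa}$.
- For one such density, it is at least $N^{c\eta^\kappa}$ for all large $N$.
- The best worst-case squared risk over these densities, in pointwise or uniform loss, is
$$n^{-2s/(2s+d)+\Theta(\eta^\kappa)}.$$
For uniform loss, the lower bound holds under one fixed density, even if that density is used to choose the regularization. The $L^2$ risk keeps the optimal power.

### 1.3 Related Works

**Uniform stability under bounded densities.** Least squares projections onto spline and wavelet sieves are uniformly bounded on $L^\infty$ for bounded densities [5, 1]. Hou and Li [4, Theorem E.2] prove the analogue for their ridge smoother, using Sun's Wiener lemma [12]. Their counterexamples keep the design uniform and perturb the kernel. We keep a standard kernel and perturb the design. Peng [9] gives uniform-loss lower bounds for other least squares procedures, including ridge regression on Legendre sieves.

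**Product kernels.** Lin [6] establishes $L^2$ rates for tensor-product smoothing splines. The closest local result is due to Maran and Szepesvári [7]. They bound the $L^\infty$ norm of the population smoother by a power of a logarithm for Fourier-diagonal product kernels with monotone spectra, as arise under uniform design on the torus. We know of no earlier polynomial lower bound for product kernels caused by a bounded design density.

**Related ideas.** Wiener's lemma can fail for matrices without off-diagonal decay [13]. Exponents that depend on the bounds of a measurable coefficient are familiar from elliptic equations, and our upper bound follows Meyers' perturbation argument [8]. Choosing a real diagonal perturbation by matching signs also appears in matrix theory [10].

## 2 Problem formulation

Let $\Omega=[0,1]^d$ with $d\ge2$. The data are $n$ independent copies of $(X,Y)$, where $Y=f^*(X)+\epsilon$.

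**Assumption 2.1 (Design and noise).** For some $0\le\eta\le1/2$, the density of $X$ belongs to
$$\mathcal D_\eta=\Big\{p:\int_\Omega p=1,\ \|p-1\|_\infty\le\eta\Big\}.$$
For some $\sigma>0$, the noise satisfies $\mathbb E[e^{u\epsilon}\mid X]\le e^{\sigma^2u^2/2}$ for all real $u$.

Fix $s,F>0$, and let $\mathcal F_s(F)$ be the ball of radius $F$ in the restriction space $B^s_{\infty,\infty}(\Omega)$. For a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, put
$$\hat f_\lambda=\arg\min_{u\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n(Y_i-u(X_i))^2+\lambda\|u\|_{\mathcal H}^2\Big\}.$$
For deterministic $\lambda>0$, define
$$\mathcal R_\infty(p,\lambda)=\sup\mathbb E\|\hat f_\lambda-f^*\|_\infty^2,\qquad \mathcal R_{x_0}(p,\lambda)=\sup\mathbb E|\hat f_\lambda(x_0)-f^*(x_0)|^2 .$$
The suprema run over $f^*\in\mathcal F_s(F)$ and the admissible noise laws. Define $\mathcal R_2$ likewise with the $L^2$ norm. The minimax order is $n^{-2s/(2s+d)}$ for all three losses, with a logarithmic correction for uniform loss.

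Constants may depend on $d,s,F,\sigma$ and the kernel. They do not depend on $n,\lambda,p$ or $\eta$. Thresholds such as "large $n$" may depend on $\eta$.

## 3 Product kernel setup

Let $K(x,x')=\prod_{q=1}^dK_1(x_q,x_q')$, where $K_1$ is a continuous positive definite kernel on $[0,1]$. Let $T$ be the integral operator of $K_1$ for Lebesgue measure. Rescaling $\lambda$ lets us assume $\|T\|\le1$.

**Assumption 3.1 (Localized factor).** The RKHS of $K_1$ is $H^{\nu/2}[0,1]$, with an equivalent norm, for some $\nu>1$. Put $D=T^{-1/\nu}$. For every smooth $\chi$ supported in $[1/2,2]$ and all integers $j,M\ge0$, the kernel of $\chi_j=\chi(2^{-j}D)$ satisfies
$$|\chi_j(t,t')|\le C_M\|\chi\|_{C^{M+2}}\,2^j(1+2^j|t-t'|)^{-M}.\tag{3.1}$$

**Proposition 3.2 (Examples).** Assumption 3.1 holds for:

1. the one-dimensional kernel $\sum_j2^{-\nu j}\sum_k\psi_{j,k}(t)\psi_{j,k}(t')$ of [4, Section 4], built from boundary-corrected wavelets;
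2. the restriction to $[0,1]$ of a Matérn kernel of smoothness $m-1/2$, for any integer $m\ge1$, with $\nu=2m$.

In the first case, $K$ is exactly diagonal in an orthonormal basis of compactly supported tensor wavelets. The second case includes $K(x,x')=\exp(-\|x-x'\|_1)$.

Let $D_q$ denote $D$ acting in the $q$th variable, and put
$$A=(D_1\cdots D_d)^\nu,\qquad N=\lambda^{-1/\nu}.$$
For a measurable weight $1/2\le p\le3/2$, not necessarily of integral one, define
$$S=(I+\lambda A)^{-1},\qquad G=G_{p,\lambda}=(p+\lambda A)^{-1}.$$
The kernel of $G$ is the reproducing kernel of $\mathcal H$ for the norm $\|u\|_{p,\lambda}^2=\int u^2p+\lambda\|u\|_{\mathcal H}^2$.

The population fit to $f$ is $f_\lambda=G(pf)$, and its bias is $B_{p,\lambda}f=f_\lambda-f$. The $L^\infty$ operator norm of $f\mapsto f_\lambda$ is within a factor of two of
$$\Lambda(p,\lambda)=\sup_x\|G(x,\cdot)\|_1 .$$
The resolvent identity gives
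$$G=S+S(1-p)G=\{I+G(1-p)\}S,\qquad B_{p,\lambda}=\{I+G(1-p)\}(S-I).\tag{3.2}$$

## 4 Population bias under nearly uniform designs

From now on, Assumption 3.1 holds, $\kappa=2/(2d-3)$, and $\eta_0>0$ is a sufficiently small constant.

**Theorem 4.1 (Population upper bound).** If $\|p-1\|_\infty\le\eta\le\eta_0$, then for all large $N$,
$$\Lambda(p,\lambda)\le C(\log N)^dN^{C\eta^\kappa}.$$

**Theorem 4.2 (One unfavorable density).** Let $0<\eta\le\eta_0$. There is $p\in\mathcal D_\eta$ such that, for every sufficiently small $\lambda$, some $x_\lambda\in\Omega$ and some smooth $f$ satisfy
$$\|f\|_\infty\le N^{-c\eta^\kappa},\qquad\|f\|_{B^s_{\infty,\infty}}\le N^{s/d-c\eta^\kappa},\qquad B_{p,\lambda}f(x_\lambda)\ge\tfrac12.\tag{4.1}$$
In particular, $\Lambda(p,\lambda)\ge\frac14N^{c\eta^\kappa}$. If $p$ may depend on $\lambda$, then $x_\lambda$ can be any prescribed point of $\Omega$.

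**Remark 4.3 (Origin of the exponent).** The following description is informal. The smoother $S$ averages over boxes of volume $1/N$ and of every shape. A perturbation of size $\eta$ can move the smoothing weights to $a$ new frequencies in the first variable, each with relative amplitude $\eta/\sqrt a$. Each frequency then spreads over about $a^{d-2}$ essentially disjoint boxes. The $L^1$ norm gains a factor $\eta a^{d-3/2}$ at a cost of $O(a)$ octaves. For $a\asymp\eta^{-\kappa}$ this factor exceeds two, and the step can be repeated about $(\log N)/a$ times.

Appendices B and C prove the two theorems.

## 5 Pointwise and uniform risk

**Theorem 5.1 (Risk upper bound).** Suppose $\nu\ge1+2s/d$, and put $\lambda_n=n^{-\nu d/(2s+d)}$. For $0\le\eta\le\eta_0$, all large $n$ and all $p\in\mathcal D_\eta$,
$$\mathcal R_\infty(p,\lambda_n)\le(\log n)^Cn^{-2s/(2s+d)+C\eta^\kappa},\qquad\mathcal R_2(p,\lambda_n)\le(\log n)^Cn^{-2s/(2s+d)}.$$

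The case $\eta=0$ gives the optimal power under uniform design. When $\nu=1+2s/d$, the regularization is $\lambda_n=1/n$.

**Theorem 5.2 (Risk lower bound for every regularization).** Let $s>0$, $\nu>1$ and $0<\eta\le\eta_0$. There is one density $p\in\mathcal D_\eta$ such that, for all large $n$,
$$\inf_{\lambda>0}\mathcal R_\infty(p,\lambda)\ge n^{-2s/(2s+d)+c\eta^\kappa}.$$
For every $x_0\in\Omega$, the same lower bound holds for $\inf_{\lambda>0}\sup_{p\in\mathcal D_\eta}\mathcal R_{x_0}(p,\lambda)$.

**Corollary 5.3 (Order of the loss).** Let $\nu\ge1+2s/d$ and $0<\eta\le\eta_0$. For $\mathcal R=\mathcal R_\infty$ or $\mathcal R_{x_0}$, and all large $n$,
$$n^{c\eta^{2/(2d-3)}}\le n^{2s/(2s+d)}\inf_{\lambda>0}\sup_{p\in\mathcal D_\eta}\mathcal R(p,\lambda)\le n^{C\eta^{2/(2d-3)}}.$$

**Remark 5.4 (Scope).** Every density class with bounds $p_-<1<p_+$ contains some $\mathcal D_\eta$ with $\eta>0$. Hence Theorems 6.2 and 7.1 of [4] do not extend to these kernels, even with additional logarithms. The regularization may depend on $n$, $s$ and, for uniform loss, on the density. The unfavorable target depends on $\lambda$, and data-driven regularization is not covered. We do not identify the best constants $c$ and $C$.

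Appendix D proves Theorems 5.1 and 5.2.

## Appendix A Proofs for the kernel estimates

### A.1 The two examples

*Proof of Proposition 3.2.* In the wavelet case, $D=\sum_j2^jP_j$, where $P_j$ is the projection onto level $j$. Thus $\chi_j=\chi(1)P_j$. The kernel of $P_j$ is $O(2^j)$ and vanishes when $|t-t'|>C2^{-j}$. The norm equivalence is part of the wavelet assumption in [4].

In the Matérn case, the squared norm on $\mathbb R$ is $\sum_{i\le m}c_i\|u^{(i)}\|_2^2$ with $c_i>0$. Minimize over extensions to the two half-lines. The restricted squared norm is then the same integral over $[0,1]$, plus a nonnegative quadratic form in $(u,\dots,u^{(m-1)})$ at each endpoint. This gives the norm equivalence.

For (3.1) we use the standard conjugation method [2]. Put $\rho=2^{-j}$ and $R=(I+\rho^{2m}T^{-1})^{-1}$. The form $b$ of $R^{-1}$ is equivalent to $\|u\|_2^2+\rho^{2m}\|u^{(m)}\|_2^2$, uniformly in $\rho$. Interpolation gives
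$$\rho^i\|u^{(i)}\|_2\le Cb(u)^{1/2}\quad(i\le m),\qquad\rho^{i+1/2}\|u^{(i)}\|_\infty\le Cb(u)^{1/2}\quad(i<m).$$
Hence $b(e^{\mathrm i\tau t/\rho}u)$ is a polynomial in the real parameter $\tau$, whose coefficients are forms bounded by $Cb(u)$.

It follows that each $\tau$-derivative at zero of $R_\tau=e^{-\mathrm i\tau t/\rho}Re^{\mathrm i\tau t/\rho}$ is $O(1)$ on $L^2$. It is also $O(\rho^{-1/2})$ from $L^2$ to $L^\infty$ and, by duality, from $L^1$ to $L^2$.

Write $\chi(\rho D)=R\tilde\chi(R)R$ with $\tilde\chi\in C_c^\infty(0,1)$. Duhamel's formula bounds the $M$th derivative of $e^{\mathrm i\zeta R_\tau}$ at $\tau=0$ by $C(1+|\zeta|)^M$. By Fourier inversion for $\tilde\chi$, the $M$th derivative of $R_\tau\tilde\chi(R_\tau)R_\tau$ at zero has $L^1\to L^\infty$ norm at most $C\rho^{-1}\|\chi\|_{C^{M+2}}$. Its kernel is $\{\mathrm i(t'-t)/\rho\}^M\chi_j(t,t')$, which proves (3.1). ∎

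### A.2 One-dimensional estimates

Fix $0<\beta<\frac1{16}\min\{1,(\nu-1)/2\}$.

**Lemma A.1 (Dyadic blocks).** For $\xi\ge1$ and intervals $J\subset[0,1]$, the following bounds hold, with constants proportional to a fixed $C^M$ norm of $\chi$.

1. If $|t-t'|\le2^{-j}$, then $|\chi_j(t,u)-\chi_j(t',u)|\le C(2^j|t-t'|)^{8\beta}\,2^j(1+2^j|t-u|)^{-2}$.
2. $\|\chi_jv\|_\infty\le C\min\{1,\xi2^{-j}\}^{(\nu-1)/2}\max_{i\le\lceil\nu/2\rceil}\xi^{-i}\|v^{(i)}\|_\infty$.
3. $\|\chi_j\cos(\xi\cdot+\theta)\|_\infty\le C(2^j/\xi)^{8\beta}$.
4. $\|\chi_j1_J\|_1\le C|J|(2^j|J|)^{-8\beta}$.

*Proof.* A kernel row has $L^2$ norm $O(2^{j/2})$. By its spectral support, its $H^{\nu/2}$ norm is $O(2^{j(1+\nu)/2})$. The Gagliardo–Nirenberg inequality bounds its $C^{16\beta}$ norm by $C2^{j(1+16\beta)}$. Taking a geometric mean with (3.1) for $M=4$ gives (1).

For (2), assume $\xi\le2^j$ and normalize the maximum to one. Split $v$ by a smooth cutoff at distance $1/\xi$ from the evaluation point. The near part has $H^{\nu/2}$ norm $O(\xi^{(\nu-1)/2})$, so it contributes at most $C2^{j/2}2^{-j\nu/2}\xi^{(\nu-1)/2}$. Use (3.1) on the far part.

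For (3), assume $\xi\ge2\pi2^j$. Divide $[0,1]$ into full periods and one remainder. Apply (1) on each period and (3.1) on the remainder.

For (4), assume $2^j|J|\ge1$. Combine (2) for $v=1$ and $\xi=1$ with $\int_J\int_{J^c}|\chi_j|\le C2^{-j}$. In the omitted ranges, (2)–(4) follow directly from (3.1). ∎

Now fix $\chi\ge0$ with $\sum_{j\ge0}\chi(2^{-j}u)=1$ for $u\ge1$. With $\chi^z(u)=u^{-z}\chi(u)$,
$$D^{-z}=\sum_{j\ge0}2^{-jz}\chi_j^z.\tag{A.1}$$
Fix $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[-1/2,1/2]$. Let $\|u\|_{[\xi]}$ be the least $b$ such that
$$\|u\|_\infty\le b,\qquad|u(t)-u(t')|\le b(\xi|t-t'|)^\beta,\qquad\Big|\frac1{|J|}\int_Ju\Big|\le b(\xi|J|)^{-\beta}$$
for all points and intervals in $[0,1]$. Let $\mathsf M^h$ denote averaging over the partition of $[0,1]$ into intervals of length $h$.

**Lemma A.2 (Complex powers).** Let $\operatorname{Re}z=\pm\beta$, $\xi\ge1$ and $0<r\le1$. With $C_z$ growing at most polynomially in $|z|$,
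$$|D^{-z}(t,t')|\le C_z|t-t'|^{\operatorname{Re}z-1}\ \ (t\ne t'),\qquad\|D^{-z}\cos(\xi\cdot+\theta)\|_{[\xi]}\le C_z\xi^{-\operatorname{Re}z}.$$
For $\operatorname{Re}z=-\beta$, we have $\|D^{-z}\phi((\cdot-t_0)/r)\|_\infty\le C_zr^{-\beta}$. For $\operatorname{Re}z=\beta$,
$$\int_{|t'-t_0|\le r}|D^{-z}(t,t')|\,dt'\le C_zr^\beta\Big(1+\frac{|t-t_0|}r\Big)^{-1/2},\qquad\|(I-\mathsf M^h)D^{-z}(\cdot,t')\|_1\le C_zh^\beta.$$

*Proof.* Summing (3.1) in (A.1) gives the kernel bound. Integrating it gives the fourth bound.

For the cosine, put $\vartheta_j=\min\{\xi2^{-j},2^j/\xi\}$ and $u_j=\chi_j^z\cos(\xi\cdot+\theta)$. Up to $C_z$, Lemma A.1 bounds the values, increments and averages of $u_j$ by $\vartheta_j^{8\beta}$, $(2^j|t-t'|)^{8\beta}$ and $(2^j|J|)^{-8\beta}$. Geometric means with weights $7/8$ and $1/8$ give $\|u_j\|_{[\xi]}\le C_z\vartheta_j^{6\beta}$. Now sum in (A.1).

The third and fifth bounds follow from parts (2) and (1) of Lemma A.1, respectively, because
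$$\sum_j2^{j\beta}\min\{1,(r2^j)^{-8\beta}\}\le Cr^{-\beta},\qquad\sum_j2^{-j\beta}\min\{1,(h2^j)^{8\beta}\}\le Ch^\beta.\qquad∎$$

### A.3 The smoother for uniform design

Write $x=(t,y)$ with $y\in[0,1]^{d-1}$. Averaging operators act on $t$ only. For a fixed $y_0$, put
$$\omega_R(y)=(1+|y-y_0|_\infty/R)^{-1/2}.$$
For a multi-index, $|\mathbf j|$ denotes the sum of its entries.

**Lemma A.3 (Product estimates).**

(a) In any fixed number of variables and for every $N>0$, with $\Pi=\prod_q|x_q-x_q'|>0$,
$$|S(x,x')|\le C\Pi^{-1}\min\{N\Pi,(N\Pi)^{-1}\}^\beta.$$

(b) Let $v=\cos(\xi t+\theta)\prod_q\phi((y_q-y_{0q})/r_q)$, with $\xi\ge1$ and $r_q\le R\le1$. Put $\vartheta=N\xi^{-1}\prod_qr_q$. Then
$$\|Sv(\cdot,y)\|_{[\xi]}\le C\vartheta^\beta\omega_R(y),\qquad\|(S-I)v(\cdot,y)\|_{[\xi]}\le C\vartheta^{-\beta}.$$

(c) For $x'=(t',y')$ and $R\le1$,
$$\int_{|y-y_0|_\infty\le R}|(I-\mathsf M^h)S(\cdot,x')|\,dx\le C(NR^{d-1}h)^\beta\omega_R(y').$$

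(d) For $N\ge2$, we have $S(x,x)\le CN(\log N)^d$. If $\nu\ge1+2s/d$ and $f\in\mathcal F_s(F)$, then also
$$\|(S-I)f\|_\infty\le C(\log N)^{d+1}N^{-s/d}.$$

*Proof.* Mellin inversion for $(1+u^\nu)^{-1}$, followed by a contour shift across zero, gives
$$\int_{\operatorname{Re}z=b}\frac{N^zD_1^{-z}\cdots D_d^{-z}}{2\mathrm i\nu\sin(\pi z/\nu)}\,dz=\begin{cases}S,&0<b<\nu,\\S-I,&-\nu<b<0.\end{cases}\tag{A.2}$$
The second identity holds on the domain of $(D_1\cdots D_d)^{|b|}$. The denominator grows exponentially and absorbs all factors $C_z$.

Parts (a)–(c) follow by taking $b=\pm\beta$ and multiplying the bounds of Lemma A.2. For (a) with $b=-\beta$, test against smooth product functions whose supports are disjoint in every coordinate. The identity operator then contributes nothing.

The diagonal bound follows from $S(x,x)\le C\sum_{\mathbf j}2^{|\mathbf j|}\min\{1,N2^{-|\mathbf j|}\}^\nu$ and $\nu>1$.

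For the bias, decompose an extension of $f$ into Littlewood–Paley pieces with $\|\partial^\alpha f_i\|_\infty\le C_\alpha2^{i(|\alpha|-s)}$. Apply Lemma A.1(2) in each variable. Since $s/d\le(\nu-1)/2$, the operator $\chi_{\mathbf j}^z=\bigotimes_q\chi_{j_q}^z$ satisfies
$$\|\chi_{\mathbf j}^zf\|_\infty\le C_z\sum_i\min\{2^{-is},2^{-s|\mathbf j|/d}\}\le C_z(1+|\mathbf j|)2^{-s|\mathbf j|/d}.$$
To bound $(S-I)\chi_{\mathbf j}f$, use (A.2) with $b=-s/d$ when $2^{|\mathbf j|}\le N$. Otherwise use $b=\beta$ and treat $I$ separately. The result is $C(1+|\mathbf j|)\max\{N,2^{|\mathbf j|}\}^{-s/d}$. Summing over $\mathbf j$ finishes the proof. ∎

## Appendix B Proof of the population upper bound

Fix $x\in\Omega$ and $0<\gamma\le1/2$. Put
$$\Pi(x')=\prod_q|x_q'-x_q|,\qquad W=(1+N\Pi)^{(1-\gamma)/2}.$$

**Lemma B.1 (Weighted bound).** Uniformly in $x$ and $N$,
$$\|WSW^{-1}\|_{L^2\to L^2}\le C\gamma^{-(d-3/2)}.$$

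*Proof.* Index cells by $\mathbf i\in\mathbb N_0^d$ through the conditions $2^{-i_q-1}<|x_q'-x_q|\le2^{-i_q}$. On each cell, replace $W$ by the comparable constant $(1+N2^{-|\mathbf i|})^{(1-\gamma)/2}$.

For $V\subset\{1,\dots,d\}$, consider the blocks $(\mathbf i,\mathbf i')$ for which $|i_q-i_q'|\ge2$ exactly when $q\in V$. It suffices to bound each of these $2^d$ operators. Put $m=|V|$.

Each operator is banded in the indices outside $V$. At a cost of $3^d$, we may therefore fix those indices in both row and column, and then discard the corresponding cutoffs. If $m=0$, the remaining norm is $O(1)$, since $\|S\|\le1$.

For $m\ge1$, diagonalize $D_q$ for $q\notin V$. Then $S$ becomes a direct sum of $m$-variable smoothers with parameters $N'\le N$. From now on, $\mathbf i,\mathbf i'$ contain only the indices in $V$. Put
$$\alpha=|\mathbf i|-|\mathbf i\wedge\mathbf i'|,\qquad\alpha'=|\mathbf i'|-|\mathbf i\wedge\mathbf i'|,\qquad u=\log_2N'-|\mathbf i\wedge\mathbf i'|.$$
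Note that $\alpha+\alpha'=\|\mathbf i-\mathbf i'\|_1$.

By Lemma A.3(a), the unweighted block has Hilbert–Schmidt norm at most $C2^{-(\alpha+\alpha')/2-\beta|u|}$. The weight ratio is at most $C2^{(1-\gamma)\alpha'/2}$. Since $|\log_2N'-|\mathbf i||\le|u|+\alpha$, the weighted block has norm at most
$$C\,2^{-\gamma\|\mathbf i-\mathbf i'\|_1/2}\,2^{-\beta|\log_2N'-|\mathbf i||}.$$
The row sums of this matrix are $O(\gamma^{-m})$. Its column sums are $O(\gamma^{-(m-1)})$, because the second factor is summable in one coordinate of $\mathbf i$. Schur's test gives $C\gamma^{-(m-1/2)}$, which suffices for $m\le d-1$.

If $m=d$, then $N'=N$, so the weight ratio is also at most $C2^{u_+/2}$. The weighted block is therefore bounded by
$$C2^{\min(\alpha',u_+)/2-\beta|u|-(\alpha+\alpha')/2}\le C2^{-\beta(\alpha+\alpha')}.$$
This part has norm $O(1)$. ∎

*Proof of Theorem 4.1.* Take $\gamma=C_1\eta^\kappa+1/\log N$, with $C_1$ so large that $\eta\|WSW^{-1}\|\le1/2$. By (3.2), $w=G(x,\cdot)$ satisfies $w=S(x,\cdot)+S((1-p)w)$. Lemma A.3(a) and (d) now give
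$$\|Ww\|_2^2\le4\|WS(x,\cdot)\|_2^2\le CS(x,x)+CN\int_{N\Pi>1}\Pi^{-1}\le CN(\log N)^d.$$
Also,
$$\|W^{-1}\|_2^2\le CN^\gamma\int(1+N\Pi)^{-1}\le CN^{\gamma-1}(\log N)^d.$$
Cauchy–Schwarz yields $\|w\|_1\le C(\log N)^dN^{\gamma/2}$. ∎

## Appendix C Proofs for the unfavorable density

Fix $x_0=(t_0,y_0)\in\Omega$ and put $w=G_{p,\lambda}(x_0,\cdot)$. For any continuous $f$ and $g$, (3.2) gives
$$B_{p,\lambda}f(x_0)=U(x_0)+\int(1-p)wU-\int wg,\qquad U:=Sg+(S-I)f.\tag{C.1}$$
The function $U$ does not depend on $p$. We choose $f$ and $g$ so that local averages of $\eta|U|$ dominate $|g|$. We then choose $p$ to make the first integrand nonnegative.

### C.1 The test functions

Put $k=d-1$. The construction uses two large integers, $Q$ with $Q^\beta\ge4$ and then $a$. Constants are independent of $a$ and $x_0$. The notation $o(\cdot)$ refers to $N\to\infty$ with $a$ fixed. Define
$$r=(Q^{1/2}/N)^{1/k},\qquad R_\ell=rQ^{(2\ell+1)a},\qquad j_\ell=2ka\ell,\qquad\xi=N^{1/d}\log N.$$
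Let $L$ be the largest integer with $Q^{j_{L+1}}\le N^{1/(2d)}$. Then, with $c$ depending on $Q$,
$$2^{-L}\le4N^{-c/a},\qquad NR_\ell^kQ^{-j_{\ell+1}}=Q^{1/2-ka},\qquad R_L^k\le N^{-1+1/(2d)}.\tag{C.2}$$
In particular, $\xi R_L\to0$.

For $0\le\ell\le L$, define the disjoint regions
$$\Omega_\ell=\{(t,y)\in\Omega:\tfrac12Q^{-a}R_\ell\le|y_q-y_{0q}|\le R_\ell\text{ for all }q\}.$$
Let $\Omega_\infty=\{(t,y)\in\Omega:|y-y_0|_\infty\ge N^{-1/(2d)}\}$. Their separation gives
$$\omega_{R_\ell}\le4^{\ell-\ell'}\text{ on }\Omega_{\ell'}\ \ (\ell'>\ell),\qquad\omega_{R_\ell}\le\omega_{1/\xi}\le N^{-1/(4d)}\text{ on }\Omega_\infty.\tag{C.3}$$

For $\mathbf i\in\mathbb N_0^k$, put
$$\phi_{\mathbf i}(y)=\prod_q\phi\Big(\frac{y_q-y_{0q}}{rQ^{i_q}}\Big),\qquad\tilde\phi_{\mathbf i}=\sum_{\mathbf e\in\{0,1\}^k}(-1)^{|\mathbf e|}\phi_{\mathbf i-\mathbf e},\qquad\psi_j(t)=\cos\big(2\pi Q^j(t-t_0)\big).$$
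With $\mathcal I_\ell=\{2\ell a+1,\dots,(2\ell+1)a\}^k$, set
$$g=\sum_{\ell=0}^L2^{-\ell}g_\ell,\qquad g_\ell=\sum_{\mathbf i\in\mathcal I_\ell}\psi_{|\mathbf i|}\otimes\tilde\phi_{\mathbf i},\qquad f=a^{k-1/2}2^{-L}\cos(\xi t)\prod_q\phi\big(\xi(y_q-y_{0q})\big).$$
Each $\tilde\phi_{\mathbf i}$ is a product of nonnegative differences, and these differences telescope. Hence $|g_\ell|\le1_{\Omega_\ell}$.

Write $\mathsf M_j=\mathsf M^{Q^{-j}}$ and $\Delta_j=\mathsf M_{j+1}-\mathsf M_j$.

**Lemma C.1 (Size of $U$).** There is a choice of $Q$ such that, for all large $a$ and then all large $N$,
$$U(x_0)\ge a^k/2,\qquad|U|\le Ca^kN^{-1/(4d)}\text{ on }\Omega_\infty,$$
and, on $\Omega_\ell$ for $0\le\ell\le L$,
$$|U|\le C2^{-\ell}a^k,\qquad\mathsf M_{j_{\ell+1}}|U|\ge c2^{-\ell}a^{k-1/2}.\tag{C.4}$$

*Proof.* Constants are independent of $Q$ until it is fixed. Apply Lemma A.3(b) to $\psi_{|\mathbf i|}\otimes\phi_{\mathbf i-\mathbf e}$, for which $\vartheta=Q^{1/2-|\mathbf e|}/(2\pi)$. Use the second bound when $\mathbf e=0$ and the first otherwise. This gives
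$$S(\psi_{|\mathbf i|}\otimes\tilde\phi_{\mathbf i})=\psi_{|\mathbf i|}\otimes\phi_{\mathbf i}+v_{\mathbf i},\qquad\sup_y\|v_{\mathbf i}(\cdot,y)\|_{[2\pi Q^{|\mathbf i|}]}\le CQ^{-\beta/2}.\tag{C.5}$$
The same lemma gives $\|Sf\|_\infty=o(2^{-L})$, since $N\xi^{-d}\to0$. Every main term in (C.5) equals one at $x_0$. Thus $U(x_0)\ge a^k/2$ for large $Q$ and $N$.

*Local averages for $\ell<L$.* Put $\mathcal J_\ell=\{j_\ell,\dots,j_\ell+ka\}$ and
$$c_j=\sum_\ell2^{-\ell}\#\{\mathbf i\in\mathcal I_\ell:|\mathbf i|=j\}.$$
The sets $\mathcal J_\ell$ are disjoint and carry all nonzero $c_j$. On $\mathcal J_\ell$, the $c_j$ are at most $2^{-\ell}a^{k-1}$ and sum to $2^{-\ell}a^k$.

Directly from the definitions,
$$\Delta_j\psi_j=\psi_j+O(Q^{-1}),\qquad\Delta_j\psi_{j'}=0\ \ (j'>j),\qquad\Delta_j\psi_{j'}=O(Q^{j'-j})\ \ (j'<j),$$
$$\|\Delta_jv\|_\infty\le CQ^{-\beta(|j-j'|-1)_+}\|v\|_{[2\pi Q^{j'}]}.$$
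Let $j\in\mathcal J_{\ell+1}$. Then $c_{j'}\le2^{-\ell}a^{k-1}2^{|j-j'|}$ for all $j'$. Also $\Delta_jf=o(2^{-L})$, because $Q^{j+1}/\xi\to0$. On $\Omega_\ell$, we have $\phi_{\mathbf i}=1$ for every $\mathbf i\in\mathcal I_{\ell+1}$. Summing (C.5) therefore gives
$$\Delta_jU=c_j\psi_j+O\big(Q^{-\beta/2}2^{-\ell}a^{k-1}\big)\quad\text{on }\Omega_\ell.\tag{C.6}$$

Fix $y$ in the cross-section of $\Omega_\ell$ and one averaging interval of $\mathsf M_{j_{\ell+1}}$. Give this interval normalized Lebesgue measure. On it,
$$Z=\sum_{j\in\mathcal J_{\ell+1}}\Delta_jU$$
is a sum of $ka+1$ martingale differences, and each $\psi_j$ involved has mean square $1/2$. Cauchy–Schwarz gives $\sum_{j\in\mathcal J_{\ell+1}}c_j^2\ge c4^{-\ell}a^{2k-1}$. By orthogonality and (C.6), we can now fix $Q$ so that
$$\|Z\|_2\ge c2^{-\ell}a^{k-1/2}.$$
The differences are bounded by $C2^{-\ell}a^{k-1}$, so Azuma's inequality gives $\|Z\|_4\le C2^{-\ell}a^{k-1/2}$. Since $Z$ is a difference of two conditional averages of $U$,
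$$2\|U\|_1\ge\|Z\|_1\ge\|Z\|_2^3/\|Z\|_4^2\ge c2^{-\ell}a^{k-1/2}.$$

*Local averages for $\ell=L$.* On $\Omega_L$, we have $f=a^{k-1/2}2^{-L}\cos(\xi t)$. The number of its periods in an averaging interval of $\mathsf M_{j_{L+1}}$ tends to infinity. By (C.5), the oscillation of $Sg$ on such an interval is at most
$$C\sum_jc_jQ^{\beta(j-j_{L+1})}\le C2^{-L}a^{k-1}.$$
For large $a$, this is small compared with the amplitude of $f$. The lower bound in (C.4) follows.

*Upper bounds.* Lemma A.3(b) gives $|Sg_\ell|\le Ca^k\omega_{R_\ell}$ and $|Sf|\le Ca^k2^{-L}\omega_{1/\xi}$. Sum these using (C.3), and note that $f=0$ on $\Omega_\infty$. ∎

### C.2 Aligned weights

Call a weight $p$ *aligned with* $(x_0,N)$ if the following hold almost everywhere:

- $|p-1|\le\eta$;
- $p=1$ outside $\Omega_0\cup\dots\cup\Omega_L\cup\Omega_\infty$;
- $(1-p)wU=\eta|wU|$ on $\Omega_0\cup\dots\cup\Omega_L$.

Here $w$ itself depends on $p$. By Theorem 4.1, after reducing $\eta_0$, every weight with $|p-1|\le\eta$ satisfies
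$$\Lambda(p,\lambda)\le N^{1/(20d)}\quad\text{for large }N.\tag{C.7}$$

**Proposition C.2 (Bias under alignment).** Let $a=\lceil C_2\eta^{-\kappa}\rceil$ with $C_2$ sufficiently large. If $N$ is large and $p$ is aligned with $(x_0,N)$, then
$$B_{p,\lambda'}f(x_0)\ge\tfrac12\quad\text{whenever }|\lambda'/\lambda-1|\le N^{-1/(9d)}.$$

*Proof.* Put
$$m_\ell=\int_{\Omega_\ell}|w|,\qquad m_*=\sum_{\ell=0}^L2^{-\ell}m_\ell,\qquad\varepsilon_\ell=\int_{\Omega_\ell}|w-\mathsf M_{j_{\ell+1}}w|.$$
Insert $w=S(\cdot,x_0)+S((1-p)w)$ into $\varepsilon_\ell$. Lemma A.3(c), (C.2) and (C.3) give
$$\varepsilon_\ell\le CQ^{-\beta a}\Big(1+\sum_{\ell'\le\ell}m_{\ell'}+\sum_{\ell'>\ell}4^{\ell-\ell'}m_{\ell'}+N^{-1/(4d)}\|w\|_1\Big).$$
Summing and using (C.7), we obtain
$$\sum_\ell2^{-\ell}\varepsilon_\ell\le CQ^{-\beta a}(1+m_*).$$

The function $\mathsf M_{j_{\ell+1}}w$ is constant on each averaging interval. Replacing $w$ by it and applying both parts of (C.4) yields
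$$\int_{\Omega_\ell}|wU|\ge c2^{-\ell}a^{k-1/2}m_\ell-C2^{-\ell}a^k\varepsilon_\ell.$$
Moreover, $|\int wg|\le m_*$ and $\int_{\Omega_\infty}|wU|=o(1)$. Alignment and (C.1) now imply
$$B_{p,\lambda}f(x_0)\ge\tfrac12a^k+(c\eta a^{k-1/2}-1)m_*-Ca^kQ^{-\beta a}(1+m_*)-o(1).$$
Since $k-1/2=1/\kappa$, we can choose $C_2$ so that $c\eta a^{k-1/2}\ge2$, $Ca^kQ^{-\beta a}\le1$ and $a^k\ge6$. Thus $B_{p,\lambda}f(x_0)\ge1$ for large $N$.

Subtracting the two population equations gives
$$B_{p,\lambda'}f-B_{p,\lambda}f=(\lambda'/\lambda-1)\,G_{p,\lambda'}(pB_{p,\lambda}f).$$
By (C.7) and $\|f\|_\infty\le1$, the right side is $O(N^{-1/(9d)+1/(10d)})=o(1)$, uniformly on $\Omega$. ∎

### C.3 One density for all scales

*Proof of Theorem 4.2.* For all integers $i\ge i_0$, with $i_0$ large, perform the construction with
$$N_i=i^{8d},\qquad t_0=\tfrac12,\qquad y_0^{(i)}=(\tfrac12+\tfrac1i)(1,\dots,1).$$
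Denote the resulting objects by $x_i,f_i,U_i$, and the union of the regions $\Omega_0,\dots,\Omega_L$ by $E_i$. The tubes $|y-y_0^{(i)}|_\infty<N_i^{-1/(2d)}=i^{-4}$ are disjoint and contain the sets $E_i$.

Let $\mathcal C$ be the set of weights with $|p-1|\le\eta1_{\cup_iE_i}$. It is convex, weakly compact and weakly metrizable in $L^2$. The map
$$p\mapsto w_i(p)=G_{p,N_i^{-\nu}}(x_i,\cdot)$$
is continuous from the weak topology to the $L^2$ norm. Indeed, its values are bounded in $\mathcal H$, which embeds compactly in $L^2$. Along a weakly convergent sequence of weights, every limit point solves the limiting equation, whose solution is unique.

Define
$$\Psi(p)=\Big\{p'\in\mathcal C:\int_{E_i}(1-p')w_i(p)U_i=\eta\int_{E_i}|w_i(p)U_i|\text{ for every }i\Big\}.$$
These sets are convex. They are nonempty, since we can choose signs on the disjoint sets $E_i$. The continuity just proved shows that $\Psi$ has a closed graph.

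The Kakutani–Fan–Glicksberg theorem [3] states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. Let $p\in\Psi(p)$. The integral equalities force equality of the integrands, so $p$ is aligned with every $(x_i,N_i)$.

Every sufficiently small $\lambda'$ lies within relative distance $C/i\le N_i^{-1/(9d)}$ of some $N_i^{-\nu}$. Proposition C.2 then gives $B_{p,\lambda'}f_i(x_i)\ge1/2$. At scale $N=N_i$,
$$\|f_i\|_\infty\le a^k2^{-L},\qquad\|f_i\|_{B^s_{\infty,\infty}}\le Ca^k2^{-L}N^{s/d}(\log N)^s.$$
By (C.2), these imply the norm bounds in (4.1) for a suitable $c$.

Finally, put $\bar p=\int p$. Then $B_{p/\bar p,\lambda}=B_{p,\bar p\lambda}$ and $p/\bar p\in\mathcal D_{3\eta}$. Replacing $\eta$ by $\eta/3$ and reducing $c$ proves the first assertion.

For a prescribed $x_0$ and $\lambda$, use the same fixed-point argument with a single construction. By (C.2), $|\bar p-1|\le CN^{-1+1/(2d)}$. Hence Proposition C.2 applies with $\lambda'=\bar p\lambda$. ∎

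## Appendix D Proofs for the risk bounds

Let $P$ be the design distribution and $P_n$ its empirical measure. Write $G_x=G(x,\cdot)$. Let $\hat G_x$ be the reproducing kernel section for the squared norm $P_nu^2+\lambda\|u\|_{\mathcal H}^2$, so that
$$\hat f_\lambda(x)=\frac1n\sum_i\hat G_x(X_i)Y_i.$$
By Lemma A.3(d), $G_x(x)\le2S(x,x)\le\bar N:=CN(\log N)^d$. Put $\tau=s/(2s+d)$ and $J=\lceil4/\tau\rceil$.

### D.1 A design event

**Lemma D.1 (Empirical weights).** Let $2\le N\le n^{1-\tau}$. For large $n$, with probability at least $1-e^{-n^c}$,
$$\sup_x\hat G_x(x)\le2\bar N,\qquad\sup_x(P_n+P)|\hat G_x|\le C\{1+\Lambda(p,\lambda)\}^J.$$

*Proof.* Work in the norm $\|\cdot\|_{p,\lambda}$, and put $\mathcal E=(P_n-P)(G_X\otimes G_X)$. Then $\hat G_x=(I+\mathcal E)^{-1}G_x$.

Sobolev embedding in each factor gives $\mathcal H\subset C^\beta(\Omega)$. Thus $x\mapsto G_x$ is Hölder continuous with a constant polynomial in $n$. Rounding $x$ to a grid of mesh $n^{-C}$ changes $\mathcal E$ by $O(1/n)$ and reduces the problem to polynomial dimension.

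The matrix Bernstein inequality [14] applies to independent centered symmetric matrices of dimension $m$ and norm at most $b$. If their second moments sum to a matrix of norm at most $v$, their sum has norm above $u$ with probability at most $2m\exp\{-u^2/(2v+2bu/3)\}$. Here $b\le C\bar N$ and $v\le Cn\bar N$. Hence $\|\mathcal E\|\le n^{-\tau/4}$ with the required probability, which gives the first bound.

Since $|G_x|\le\bar N$, scalar Bernstein bounds on the same grid give $\sup_x(P_n+P)|G_x|\le C(1+\Lambda)$. As $\mathcal Eu=\int u(x)G_x\,d(P_n-P)(x)$, the operator $\mathcal E$ multiplies $L^1(P_n+P)$ norms by at most $C(1+\Lambda)$. Now expand
$$\hat G_x=\sum_{j<J}(-\mathcal E)^jG_x+(-\mathcal E)^J\hat G_x.$$
The remainder has supremum norm at most $2\bar Nn^{-J\tau/4}\le1$. This proves the second bound. ∎

### D.2 Upper bounds

*Proof of Theorem 5.1.* Here $N=n^{d/(2s+d)}$. Let $\hat f^0$ be the fit to noiseless responses. The normal equations give
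$$\hat f^0(x)-f_\lambda(x)=(P_n-P)\big[\hat G_x(f^*-f_\lambda)\big].$$
On the design event, (3.2) and Lemma A.3(d) therefore imply
$$\|\hat f^0-f^*\|_\infty\le C(1+\Lambda)^{J+1}(\log N)^{d+1}N^{-s/d}.$$

Given the design, $\hat f_\lambda(x)-\hat f^0(x)$ is sub-Gaussian with variance proxy $\sigma^2P_n\hat G_x^2/n\le2\sigma^2\bar N/n$. Also $\lambda\|\hat f_\lambda-\hat f^0\|_{\mathcal H}^2\le n^{-1}\sum_i\epsilon_i^2$, which controls its Hölder norm. A union bound on a grid of mesh $n^{-C}$ bounds its expected squared supremum by $C\bar N(\log n)/n$.

Off the design event, the inequality $\lambda\|\hat f_\lambda\|_{\mathcal H}^2\le n^{-1}\sum_iY_i^2$ bounds the conditional risk by a power of $n$. This contribution is negligible. Theorem 4.1 now gives the uniform bound.

For $L^2$ loss, (3.2) and $\|G\|_{L^2\to L^2}\le2$ give $\|B_{p,\lambda}f^*\|_2\le2\|(S-I)f^*\|_2$. Moreover, $(I+\mathcal E)(\hat f_\lambda-f_\lambda)$ is the centered average of the vectors $(Y_i-f_\lambda(X_i))G_{X_i}$. Its expected squared $\|\cdot\|_{p,\lambda}$ norm is at most $C\bar N/n$. Since $\|\mathcal E\|\le1/2$ on the design event, the second bound follows. ∎

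### D.3 Lower bounds

*Proof of Theorem 5.2.* Use independent $\mathcal N(0,\sigma^2)$ noise. Put
$$N_*=n^{d/(2s+d)+2\theta},\qquad\theta=c_1\eta^\kappa,$$
where $c_1$ is small. In particular, $N_*\le n^{1-\tau}/2$ for large $n$. Let $N_0=N_0(\eta)$ be a threshold above which Theorems 4.1 and 4.2 apply. The first two cases below hold for every $p\in\mathcal D_\eta$ and every point $x$.

*Case $N\le N_0$.* The noiseless fit satisfies $|\hat f^0(x)|^2\le CN_0^\nu P_n(f^*)^2$. Take $f^*\in\mathcal F_s(F)$ to be a sufficiently narrow bump peaking at $x$, independent of $n$. Then $|\mathbb E\hat f_\lambda(x)|\le f^*(x)/2$, so the risk stays bounded away from zero.

*Case $N\ge N_*$.* The conditional variance at $x$ is $\sigma^2|(\mathbf K+n\lambda I)^{-1}\mathbf k_x|^2$, where $\mathbf K$ is the Gram matrix and $\mathbf k_x=(K(x,X_i))_i$. It is nonincreasing in $\lambda$, so it suffices to consider $N=N_*$.

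Let $u(x')=\prod_q\phi((x_q'-x_q)/\rho)$ with $\rho^d=n^\theta/N_*$. Then $\|u\|_{\mathcal H}^2\le C\rho^{d(1-\nu)}$. On the design event,
$$|u(x)-P_n(\hat G_xu)|^2=|\lambda\langle u,\hat G_x\rangle_{\mathcal H}|^2\le2\lambda\bar N\|u\|_{\mathcal H}^2\le C(\log n)^dn^{-\theta(\nu-1)}\to0.$$
By Markov's inequality, $P_nu^2\le C\rho^d$ with probability at least $3/4$. Since $u(x)=1$, Cauchy–Schwarz gives $P_n\hat G_x^2\ge c\rho^{-d}$ with probability at least $1/2$. The risk is therefore at least
$$c/(n\rho^d)=c\,n^{-2s/(2s+d)+\theta}.$$

*Case $N_0<N<N_*$.* Take $p$, $f$ and $x=x_\lambda$ from Theorem 4.2. Let $\hat f^0$ be the noiseless fit to $f$, and put $\bar f=\mathbb E\hat f^0$. Test its normal equation against $G_x$ and take expectations. This gives
$$\bar f(x)=f_\lambda(x)+\int G_x\,e\,dP,\qquad e(x')=\bar f(x')-\mathbb E[\hat f^0(x')\mid X_1=x'].\tag{D.1}$$

Delete the first observation from the objective, keeping the factor $1/n$. Denote the resulting fit and kernel by $\hat f^-$ and $\hat G^-$. Then
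$$\hat f^0-\hat f^-=n^{-1}(f-\hat f^-)(X_1)\,\hat G_{X_1},$$
and consequently
$$\|\hat f^0-\hat f^-\|_\infty\le n^{-1}(1+\|\hat f^-\|_\infty)\sup_{x'}\hat G^-_{x'}(x').$$
The right side does not depend on $X_1$ and is always bounded by a power of $n$. Apply Lemma D.1 to the other $n-1$ observations, with regularization $n\lambda/(n-1)$. Together with Theorem 4.1, this yields
$$\Big|\int G_x\,e\,dP\Big|\le(\log n)^Cn^{C\eta^\kappa-\tau}\to0,$$
provided $\eta_0$ is small.

By (D.1) and (4.1), $\bar f(x)-f(x)\ge1/4$, uniformly in this range of $N$. The target $f^*=FN^{-s/d+c\eta^\kappa}f$ lies in $\mathcal F_s(F)$. By linearity and Jensen's inequality, its risk at $x$ is at least
$$\frac{F^2}{16}N^{-2s/d+2c\eta^\kappa}\ge\frac{F^2}{16}N_*^{-2s/d+2c\eta^\kappa}\ge n^{-2s/(2s+d)+\theta},$$
if $c_1$ and $\eta_0$ are small and $n$ is large. The three cases cover every $\lambda>0$. The two parts of Theorem 4.2 give the uniform and pointwise assertions, respectively. ∎

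## References

1. X. Chen and T. M. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* 188 (2015).
2. E. B. Davies. Uniformly elliptic operators with measurable coefficients. *J. Funct. Anal.* 132 (1995).
3. I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3 (1952).
4. Y. Hou and Y. Li. Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065 (2026).
5. J. Z. Huang. Local asymptotics for polynomial spline regression. *Ann. Statist.* 31 (2003).
6. Y. Lin. Tensor product space ANOVA models. *Ann. Statist.* 28 (2000).
7. D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967 (2026).
8. N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17 (1963).
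9. J. Peng. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358 (2026).
10. S. M. Rump. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.* 266 (1997).
11. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10 (1982).
12. Q. Sun. Wiener's lemma for infinite matrices. *Trans. Amer. Math. Soc.* 359 (2007).
13. R. Tessera. The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed. *Monatsh. Math.* 164 (2011).
14. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
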